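# Sharp Complexity Bounds for Causal Sensitivity Analysis with Many Mediators

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal sensitivity analysis replaces a point estimate by bounds that allow for unobserved confounding. For $\ell$ mediators with $K$ levels each, Frauen, Melnychuk and Feuerriegel compute such bounds by a recursion over all $K^\ell$ mediator histories. In this paper, we determine how far their procedure can be improved. First, we show that $e^{\ell(\mathsf C+o(1))}$ calls to a fitted model are necessary and sufficient to approximate the bounds. Here, $\mathsf C<\log K$ is a Shannon capacity determined by the sensitivity model, and it stays bounded as $K$ grows. The matching algorithm applies to a large class of robust evaluation problems. For alternating games against nature with $\ell$ rounds, it attains the optimal query complexity $2^{\ell(1+o(1))}$, whereas the best bound we know of was $4^{(1-\delta)\ell}$ for a small $\delta>0$. Second, we show that nonparametric estimation of the bounds has a sharp threshold at $e^{\ell\mathsf H}$ observations, where $\mathsf H>\log K$ is a maximal cross-entropy. Below this threshold, no estimator asymptotically beats a constant guess in the worst case. Above it, the original plug-in procedure is uniformly consistent.

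## 1 Introduction

Treatments often act through long chains of intermediate variables. In observational studies, the treatment may share unobserved causes with each of them. **Causal sensitivity analysis** limits the strength of this confounding and reports the range of effects that remain possible.

Frauen, Melnychuk and Feuerriegel [1] carry this out for path analysis in their generalized marginal sensitivity model (GMSM). They fit the conditional distributions of the mediators and the outcome. Their Algorithm 1 then works backwards through every mediator history and shifts probability towards the values with the largest continuation bound. Efficient estimation is left open in [1].

Without confounding, enumerating histories is unnecessary. A number of simulated paths that does not depend on $\ell$ approximates the effect, and a sample mean estimates the mean outcome under a fixed treatment. With confounding, the direction of each shift depends on the bounds at all later stages. This raises the question of how much of the enumeration is unavoidable.

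**Contributions:** We answer this question exactly at the exponential scale.

1. We prove a lower bound on the number of model calls of any randomized algorithm (Theorem 1).
2. We construct an algorithm with the same exponent (Theorem 2). This is our main technical result.
3. We find the exact exponent of the sample size needed to estimate the bounds (Theorem 3).

For example, consider ternary mediators whose probabilities may change by a factor of at most $\Gamma=2$. The recursion of [1] visits $3^\ell$ histories. The optimal number of calls is $2^{\ell/3+o(\ell)}$, or about $1.26^\ell$. Nonparametric estimation requires more than $3.77^\ell$ observations.

## 2 Related work

**Sensitivity bounds:** The marginal sensitivity model is due to Tan [2]. Dorn and Guo [3] derived its sharp bounds, and Jesson et al. [4] introduced a version for continuous treatments (CMSM). Work after [1] treats sequential confounding [5] and mediator–outcome confounding [6]. Its focus is on characterizing bounds, whereas ours is on their cost.

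**Nested simulation:** The recursion of [1] is a robust dynamic program [7] on a tree. Multilevel Monte Carlo methods for nested expectations [8, 9] improve the dependence on the accuracy. They do not identify the optimal exponential rate in the depth for our problem.

**Games against nature:** The closest algorithmic result is due to Drucker [10]. A player and a fair coin alternately choose bits for $\ell$ rounds, and a black box returns a payoff in $[0,1]$. By recursively composing a procedure for small blocks, Drucker approximates the value with $4^{(1-\delta)\ell}$ queries for a small constant $\delta>0$. We also use blocks, and we reach the optimal exponent. His guarantee is stronger in two other respects: the output is a certified lower bound, and the expected error is exponentially small.

**Ideas we build on:** Our call lower bound is in the spirit of the relative-entropy threshold for importance sampling [11]. Our list of candidate shifts combines an entropy-based mistake bound, as in [12], with the device of enumerating possible mistakes from [13]. Our statistical lower bound uses moment-matching priors [14].

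**Research gap:** We know of no earlier determination of the optimal exponent for evaluating or estimating GMSM bounds, or for approximating the value of alternating games against nature.

## 3 Problem setup

**Notation:** We fix $K\ge2$ and write $[K]=\{1,\dots,K\}$. A history is a string $h$ over $[K]$, and $hm$ denotes concatenation. For a probability mass function (pmf) $Q$, we write $Qf=\sum_\omega Q(\omega)f(\omega)$. Logarithms are natural, $\mathrm{KL}$ is relative entropy, and limits are taken as $\ell\to\infty$.

### 3.1 Sensitivity trees

**Definition 1 (Sensitivity tree).** A *sensitivity tree* of depth $\ell$ has a nonempty polytope $\mathcal U_h$ of pmfs on $[K]$ at each history with $|h|<\ell$, and a number $v(h)\in[0,1]$ at each leaf $h\in[K]^\ell$. Its *value* is $V=V(\emptyset)$, where $V(h)=v(h)$ at leaves and

$$V(h)=\max_{q\in\mathcal U_h}\sum_m q(m)V(hm).\tag{1}$$

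A *call* at $h$ reveals $\mathcal U_h$ or $v(h)$.

A law of paths is *admissible* if its one-step conditionals belong to the sets $\mathcal U_h$. By backward induction, $V$ is the maximum of $Qv$ over admissible $Q$. Lower bounds on the causal effect are handled by replacing $v$ with $1-v$.

**Example 1 (GMSM).** Fix covariates $\mathbf x$ and treatments $\mathbf a_1,\dots,\mathbf a_{\ell+1}$. For $|h|=i-1$, let $p_h$ be the observational pmf of the mediator $M_i$ given $(\mathbf x,h,\mathbf a_i)$. Suppose the mediators have common GMSM bounds $s^\pm$, and put $\alpha=1/s^+$ and $\beta=1/s^-$, with $0<\alpha<1<\beta<\infty$. The CMSM has $\alpha=1/\Gamma$ and $\beta=\Gamma$. Set

$$\mathcal U_h=\mathcal U(p_h),\qquad \mathcal U(p)=\{q\text{ a pmf}:\alpha p\le q\le\beta p\}.$$

Let $v(h)$ be the upper bound on the mean or a quantile of the outcome $Y\in[0,1]$ after history $h$. The maximizer in (1) applies the weight $\beta$ to the largest values and $\alpha$ to the smallest, splitting one level if necessary. Hence $V$ is exactly the output of Algorithm 1 in [1]. A call is one evaluation of a fitted conditional model.

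With $\psi(u)=\min\{\beta u,\,1-\alpha(1-u)\}$, every $q\in\mathcal U(p)$ satisfies $q(S)\le\psi(p(S))$. The maximizer attains this on all upper level sets. Thus, for $f:[K]\to[0,1]$,

$$\max_{q\in\mathcal U(p)}qf=\int_0^1\psi\big(p(f>s)\big)\,ds.\tag{2}$$

**Example 2 (Games against nature).** Treat one round, consisting of the player's bit and nature's bit, as one symbol with $K=4$. Let every $\mathcal U_h$ consist of the mixtures of $(\frac12,\frac12,0,0)$ and $(0,0,\frac12,\frac12)$. Then $V$ is the value of the game in [10].

### 3.2 Capacity of a sensitivity model

**Definition 2 (Capacity).** For a polytope $\mathcal U$ of pmfs, let

$$\operatorname{Cap}(\mathcal U)=\min_r\max_{q\in\mathcal U}\mathrm{KL}(q\|r)\le\log K,$$

where $r$ ranges over all pmfs. For the GMSM, let $\mathsf C=\sup_p\operatorname{Cap}(\mathcal U(p))$.

This is the Shannon capacity of the channel whose rows are the vertices of $\mathcal U$. We use the following standard fact ([15, Theorem 4.5.1], [16, Theorem 13.1.1]). There is a distribution $\pi$ on the vertices whose mean $r$ satisfies $\mathrm{KL}(q\|r)=\operatorname{Cap}(\mathcal U)$ for all $q$ in the support of $\pi$.

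**Definition 3 (Spread).** A tree is *$c$-spread*, for $c\in(0,1]$, if each non-leaf $h$ has a pmf $p_h$ with $q(m)\le p_h(m)^c$ for all $q\in\mathcal U_h$ and all $m$.

Example 2 is $\frac12$-spread, with $p_h$ uniform, and has capacity $\log2$.

**Lemma 1.** *GMSM trees are $c$-spread with $c=\min\{1/2,\alpha/\beta^2\}$. Put*

$$\lambda=\frac{\beta-1}{\beta-\alpha},\qquad \mathsf D=\lambda\,\alpha\log\alpha+(1-\lambda)\,\beta\log\beta .$$

*Then $0<\mathsf C\le\min\{\mathsf D,(1-\alpha)\log K\}$, and $\mathsf C=\mathsf D$ whenever $K\lambda$ is an integer.*

*Proof.* See Appendix A. ∎

## 4 Complexity of the bounds

We first prove a lower bound on the number of calls (Sec. 4.1) and then match it (Sec. 4.2). Sec. 4.3 treats estimation from data.

### 4.1 A lower bound for every algorithm

An admissible shift can move almost all probability onto an exponentially small set of histories. If the shift is chosen at random, an algorithm cannot know where to look for that set.

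**Theorem 1.** *Fix a polytope $\mathcal U$ and $\eta>0$. Consider trees with $\mathcal U_h=\mathcal U$ for all $h$ and leaf values in $\{0,1\}$. Every adaptive randomized algorithm making at most $e^{\ell(\operatorname{Cap}(\mathcal U)-\eta)}$ calls has worst-case error $\mathbb E|\hat V-V|\ge\frac12-o(1)$.*

*Proof.* See Appendix A. ∎

In Example 1, these instances have a binary outcome determined by the mediators. The theorem therefore covers means and quantiles alike.

### 4.2 An algorithm with the same exponent

Finding histories with large outcomes is not enough. An algorithm must also decide whether they are arranged so that an admissible shift can reach them. We show that this second task costs nothing in the exponent.

**Theorem 2.** *Fix $K$, $c$ and $C\in[0,\log K]$. There is a randomized algorithm with the following guarantee on all $c$-spread trees with $\operatorname{Cap}(\mathcal U_h)\le C$ for every $h$. It makes at most $e^{\ell(C+o(1))}$ calls, and $\mathbb E|\hat V-V|=O(\ell^{-a})$ for every fixed $a$, uniformly over these trees.*

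*Proof.* See Appendix B. ∎

We cut the tree into $k$ blocks of length $B$. The node at the start of each block produces an increasing sequence of estimates over $T$ rounds. In round $t$, it sees the round $t-1$ estimates of all its successors, but the round $t$ estimates of only about $e^{BC}$ sampled successors.

If progress were delayed by one round in every block, we would need $k$ rounds, which amounts to enumeration. We show that almost all progress is passed on without delay, except in a few rounds at each node. Even in those rounds, a small fraction is passed on. A logarithmic potential then shows that these delays cannot line up along a path, so $T=o(k)$ rounds suffice.

The parameters are

$$B=\lceil(\log\ell)^{1/4}\rceil,\quad k=\lceil\ell/B\rceil,\quad T=\lceil kB^{-1/5}\rceil,\quad\theta=B^{-1/2},$$

$$\zeta=2^{-B^5},\qquad W=e^{BC+B^{4/5}},\qquad n_0=\lceil WB^9\rceil.$$

We pad the depth to $kB$ with uniform, unshifted symbols that do not affect $v$. A *block node* is a history whose length is a multiple of $B$. Let $\Omega=[K]^B$, and let $\mathcal Q_h$ be the admissible laws on $\Omega$ following a block node $h$. This set is compact. It is also convex, because admissibility means that each vector of prefix probabilities $(Q(gm))_m$ lies in the cone generated by $\mathcal U_{hg}$.

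Let $r_g$ attain the minimum in $\operatorname{Cap}(\mathcal U_g)$. Let $R_h$ be the law on $\Omega$ that uses the conditional $(1-1/B)r_g+1/(BK)$ at each history $g$ in the block. Finally, $\lfloor\cdot\rfloor_\zeta$ denotes rounding down to a multiple of $\zeta$.

> **Algorithm A.** Set $\hat V_0=0$ everywhere. At leaves, set $\hat V_t=\lfloor v\rfloor_\zeta$ for $t\ge1$. At any other block node $h$, write
> $$f_t(\omega)=\hat V_t(h\omega),\qquad S_{tj}=\{f_t-f_{t-1}\ge j\zeta\}\quad(1\le j\le1/\zeta).$$
> Round $t\in\{1,\dots,T\}$ at $h$ has four steps.
>
> 1. **List.** A *constraint* is an inequality $Q\phi\ge b$, where $b\in\zeta\mathbb Z\cap[0,1]$ and $\phi$ is $f_s$ or $\mathbf 1_{S_{sj}}$ for some $s<t$. For each set of at most $2F+1$ constraints that is feasible in $\mathcal Q_h$, put the feasible minimizer of $\mathrm{KL}(\cdot\|R_h)$ in a list $\mathcal L_t$. Here $F=\lfloor B\Lambda/2\rfloor$ and $\Lambda=B\log K+2$.
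> 2. **Sample.** Draw $\omega_1,\dots,\omega_{n_0}$ independently from $R_h$, and evaluate $f_t$ at these points.
> 3. **Estimate.** For $Q\in\mathcal L_t$, put $w_Q=\min\{Q/R_h,W\}$ and
> $$a_{tj}(Q)=\max\Big\{\frac1{n_0}\sum_i(w_Q\mathbf 1_{S_{tj}})(\omega_i)-\theta,\ \ Q\big(S_{tj}\cap\{\omega_1,\dots,\omega_{n_0}\}\big)\Big\}.$$
> 4. **Update.** Set
> $$\hat V_t(h)=\max\Big\{\hat V_{t-1}(h),\ 1\wedge\max_{Q\in\mathcal L_t}\Big\lfloor Qf_{t-1}+\zeta\sum_ja_{tj}(Q)\Big\rfloor_\zeta\Big\}.$$
>
> Return $\hat V=\hat V_T(\emptyset)$. Estimates and samples are generated only when needed, and are then stored.

Theorems 1 and 2, together with Lemma 1, give the following results.

**Corollary 1 (GMSM).** *For any fixed expected error in $(0,\frac12)$, the worst-case number of calls needed to evaluate the GMSM bound is $e^{\ell(\mathsf C+o(1))}$. Under the CMSM, this is at most*

$$\Gamma^{\frac{\Gamma-1}{\Gamma+1}\ell+o(\ell)}$$

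*for every fixed $K$, with equality if $K/(1+\Gamma)$ is an integer.*

**Corollary 2 (Games).** *For any fixed expected error in $(0,\frac12)$, approximating the value of an alternating game against nature with $\ell$ rounds has query complexity $2^{\ell(1+o(1))}$.*

Randomization is essential. With uniform $p_h$, a deterministic algorithm that sees only zeros on at most half of the leaves cannot exclude $V\ge\frac12$.

### 4.3 Estimating the bounds from data

We now consider Example 1 with a binary outcome that has the same sensitivity bounds as the mediators. Then $v(h)=\psi(\mu(h))$, where $\mu(h)=\mathbb P(Y=1\mid h)$.

We observe $n$ independent copies of $(M_1,\dots,M_\ell,Y)$ from the law with conditionals $p_h$ and $\mu$, which are unknown and unrestricted. This is the situation when all treatments in the query have the same observational law within the covariate stratum. In particular, poor overlap between treatments plays no role. Define

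$$\mathsf H=\sup_p\max_{q\in\mathcal U(p)}\sum_mq(m)\log\frac1{p(m)}\le\beta\log K.$$

**Theorem 3.** *We have $\mathsf H>\log K$. For every $\eta>0$:*

1. *If $n\le e^{\ell(\mathsf H-\eta)}$, then $\inf_{\hat V}\sup_{\mathbb P}\mathbb E|\hat V-V|\to\frac12$.*
2. *If $n\ge e^{\ell(\mathsf H+\eta)}$, then Algorithm 1 of [1], applied to the empirical frequencies, satisfies $\sup_{\mathbb P}\mathbb E|\hat V-V|\to0$.*

*Proof.* See Appendix C. ∎

Thus, no bias correction can improve the worst-case exponent of the plug-in procedure. The threshold exceeds $K^\ell$ for every fixed $\Gamma>1$, although at $\Gamma=1$ the sample mean has error at most $n^{-1/2}$ for all $\ell$. For $K=3$ and $\Gamma=2$, the choice $p=(\frac16,\frac16,\frac23)$ with uniform $q$ gives $e^{\mathsf H}\ge54^{1/3}>3.77$.

## 5 Discussion

**Assumptions:** Our target is the number computed in [1]. It is the exact maximum of the causal query when each interventional conditional ranges over $\mathcal U(p_h)$. These restrictions follow from the GMSM inequality when it is imposed conditionally on earlier mediators. We neither use nor verify the further claim in [1] that this number is the sharp bound over the structural causal models defined there.

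**Practical use:** Algorithm A establishes an exponent and is not intended for moderate $\ell$. Its $o(1)$ term is $O((\log\ell)^{-1/20})$. We count model calls only. Each round at a visited node also solves $e^{o(\ell)}$ convex programs in $\ell^{o(1)}$ variables.

**Open problems:** We do not determine the second-order terms. It is also open whether the exponent $\mathsf D$ is attainable for continuous mediators that can only be sampled.

**Conclusion:** The exponents satisfy $\mathsf C<\log K<\mathsf H$. The evaluation cost of GMSM bounds can be reduced to the capacity $\mathsf C$ and no further. The sample-size exponent of the original procedure is already optimal unless the observational law is restricted.

## Appendix A: Proofs of Lemma 1 and Theorem 1

### A.1 Proof of Lemma 1

**Spread:** It suffices to show $\psi(u)\le u^c$. If $u\le\beta^{-2}$, then $\beta u\le u^{1/2}\le u^c$. Otherwise, the inequality $1-u\ge u\log(1/u)$ gives

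$$1-\alpha(1-u)\le e^{-\alpha(1-u)}\le u^{\alpha u}\le u^c.$$

**Upper bounds:** The ratio $w=q/p$ lies in $[\alpha,\beta]$ and has $p$-mean one. Bounding $w\log w$ by its chord on this interval gives $\mathrm{KL}(q\|p)\le\mathsf D$.

Next, each $q\in\mathcal U(p)$ equals $\alpha p+(1-\alpha)q'$ for a pmf $q'$. With $r=\alpha p+(1-\alpha)/K$, joint convexity gives $\mathrm{KL}(q\|r)\le(1-\alpha)\log K$.

**Lower bounds:** Let $p$ be uniform. The map $r\mapsto\max_{q\in\mathcal U(p)}\mathrm{KL}(q\|r)$ is convex and permutation invariant, so $r=p$ minimizes it. The minimum is positive because $\mathcal U(p)\ne\{p\}$. If $K\lambda$ is an integer, put mass $\alpha/K$ on each of $K\lambda$ symbols and $\beta/K$ on each of the others. This pmf lies in $\mathcal U(p)$ and has divergence $\mathsf D$ from $p$. ∎

### A.2 Proof of Theorem 1

Write $C=\operatorname{Cap}(\mathcal U)$, and take $\pi$ and $r$ as in Sec. 3.2. Draw $q_h\sim\pi$ independently for all non-leaf histories. Let $Q$ be the resulting admissible law, and let $R=r^{\otimes\ell}$. By independence, $\mathbb E\,Q(h)=R(h)$ for every leaf $h$. Define

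$$S=\{h\in[K]^\ell:R(h)>0,\ Q(h)\ge e^{\ell(C-\eta/2)}R(h)\}.$$

Markov's inequality gives $\Pr(h\in S)\le e^{-\ell(C-\eta/2)}$ for each fixed leaf.

Now fix the $q_h$. Under $Q$, the variable $\log(Q/R)$ is a sum of $\ell$ terms. They take values in a fixed finite set and have conditional mean $C$. Chebyshev's inequality for the centered martingale gives $Q(S)=1-O(1/\ell)$, uniformly in the $q_h$.

The tree with $v=0$ has value $0$, and the tree with $v=\mathbf 1_S$ has value $1-o(1)$. Run the algorithm on both with the same random seed. Its calls on the first tree are independent of $S$, so they meet $S$ with probability at most $e^{-\eta\ell/2}$. If they do not meet $S$, the two runs coincide. The two expected errors therefore sum to at least $1-o(1)$, and some fixed tree has expected error at least $\frac12-o(1)$. ∎

## Appendix B: Proof of Theorem 2

Throughout, $\ell$ is large, and implicit constants depend only on $K$ and $c$. For the analysis, we draw all samples in advance. Then $\hat V_t(h)$ is defined for every block node and round, and it depends only on the samples at and below $h$. It is nondecreasing in $t$ and takes values in $\zeta\mathbb Z\cap[0,1]$. Put

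$$\gamma=e^{-2\Lambda/\theta},\qquad\delta=e^{-B^7}.$$

Note that $F=O(B^2)$ and $\log(1/\gamma)=O(B^{3/2})$.

### B.1 One block

**Lemma 2.** *Fix a non-leaf block node $h$ and all samples strictly below it. Outside an event of probability at most $\delta$, called failure at $h$, the following hold.*

*(a) $\hat V_T(h)\le\max_{Q\in\mathcal Q_h}Qf_T$.*

*(b) For every $Q^*\in\mathcal Q_h$, there are numbers $\gamma_t\in\{\gamma,1\}$ and functions $z_t:\Omega\to[0,1]$ such that $\gamma_t=\gamma$ for at most $F$ rounds, $Q^*z_t\le5\theta$, and*

$$\hat V_t(h)\ge Q^*\big[f_{t-1}+\gamma_t(1-z_t)(f_t-f_{t-1})\big]-2\zeta\qquad(1\le t\le T).\tag{3}$$

*Proof.* Write $\mathcal Q=\mathcal Q_h$ and $R=R_h$.

**Likelihood ratios:** Under any $Q\in\mathcal Q$, the variable $\log(Q/R)$ is a sum of $B$ terms with conditional means at most $C+2/B$. Their conditional second moments are at most $\log^2(BK)+K$. Indeed, each term is at most $\log(BK)$, and its negative part contributes at most $\sum_mq(m)\log^2q(m)\le K$. Hence, by Chebyshev's inequality,

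$$\mathrm{KL}(Q\|R)\le\Lambda,\qquad Q(Q>WR)\le\frac{B(\log^2(BK)+K)}{(B^{4/5}-2)^2}\le\theta.\tag{4}$$

In particular, for every $S\subseteq\Omega$,

$$Q(S)-\theta\le R(w_Q\mathbf 1_S)\le\min\{Q(S),\,WR(S)\}.\tag{5}$$

**The failure event:** The lists $\mathcal L_t$ and the sets $S_{tj}$ do not depend on the samples at $h$. We declare failure unless the following hold for all $t$, $j$ and $Q\in\mathcal L_t$:

- (G1) The round $t$ sample mean of $w_Q\mathbf 1_{S_{tj}}$ is within $\theta$ of its expectation.
- (G2) If $S_{tj}\cap\{\omega:Q(\omega)\ge\gamma\}$ has $R$-mass at least $\theta/W$, then the round $t$ sample meets it.

The variables in (G1) lie in $[0,W]$ and have variance at most $W$. By Bernstein's inequality, one instance of (G1) is violated with probability at most $2e^{-n_0\theta^2/(3W)}\le2e^{-B^8/3}$. One instance of (G2) is violated with probability at most $e^{-n_0\theta/W}\le e^{-B^8}$.

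There are at most $T(1+1/\zeta)^2=e^{O(B^5)}$ constraints, and hence $e^{O(B^7)}$ triples $(t,j,Q)$. A union bound shows that failure has probability at most $\delta$. Assume from now on that it does not occur.

**Proof of (a):** By (G1) and (5), we have $a_{tj}(Q)\le Q(S_{tj})$. Since $f_t-f_{t-1}=\zeta\sum_j\mathbf 1_{S_{tj}}$, every candidate in step 4 is at most $Qf_t\le Qf_T$.

**Proof of (b):** We construct nested compact convex sets $\mathcal K_t$ containing $Q^*$, starting from $\mathcal K_0=\mathcal Q$. In round $t$, let $Q_t$ minimize $\mathrm{KL}(\cdot\|R)$ over

$$\mathcal K'_t=\{Q\in\mathcal K_{t-1}:Qf_{t-1}\ge\lfloor Q^*f_{t-1}\rfloor_\zeta\}.$$

The Pythagorean inequality for such minimizers [17] states that

$$\mathrm{KL}(Q\|R)\ge\mathrm{KL}(Q\|Q_t)+\mathrm{KL}(Q_t\|R)\qquad(Q\in\mathcal K'_t).\tag{6}$$

Call round $t$ *exceptional* if $Q_t(S_{tj})<Q^*(S_{tj})-2\theta$ for some $j$. In that case, choose one such $j$ and set

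$$\mathcal K_t=\{Q\in\mathcal K'_t:Q(S_{tj})\ge\lfloor Q^*(S_{tj})\rfloor_\zeta\},\qquad\gamma_t=\gamma.$$

Otherwise, set $\mathcal K_t=\mathcal K_{t-1}$ and $\gamma_t=1$.

In an exceptional round, every $Q\in\mathcal K_t$ has total variation distance at least $2\theta-\zeta\ge\theta$ from $Q_t$. By (6) and Pinsker's inequality, the minimum of $\mathrm{KL}(\cdot\|R)$ over $\mathcal K_t$ exceeds that over $\mathcal K_{t-1}$ by at least $2\theta^2=2/B$. By (4), there are at most $F$ exceptional rounds. Thus $\mathcal K'_t$ is described by at most $2F+1$ constraints available in round $t$, and so $Q_t\in\mathcal L_t$.

We claim that

$$a_{tj}(Q_t)\ge\gamma_t\big(Q^*(S_{tj})-5\theta\big)_+.\tag{7}$$

Since $a_{tj}\ge0$, we may assume $Q^*(S_{tj})>5\theta$. If round $t$ is not exceptional, (G1) and (5) give

$$a_{tj}(Q_t)\ge Q_t(S_{tj})-3\theta\ge Q^*(S_{tj})-5\theta.$$

If it is exceptional, apply (6) to $Q^*$ to obtain $\mathrm{KL}(Q^*\|Q_t)\le\Lambda$. The entropy of $Q^*$ is also at most $\Lambda$, so $Q^*\log(1/Q_t)\le2\Lambda$. Markov's inequality gives $Q^*(Q_t<\gamma)\le\theta$. Hence $S_{tj}\cap\{Q_t\ge\gamma\}$ has $Q^*$-mass at least $4\theta$. By (5), its $R$-mass is at least $\theta/W$. By (G2), the sample meets it, and therefore $a_{tj}(Q_t)\ge\gamma$. This proves (7).

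Finally, order $\Omega$ by decreasing $f_t-f_{t-1}$ and remove the first $5\theta$ of $Q^*$-mass. Let $z_t(\omega)$ be the fraction removed at $\omega$, with $z_t=0$ at points of zero mass. Each $S_{tj}$ is an initial segment of this order, so

$$\big(Q^*(S_{tj})-5\theta\big)_+=Q^*\big[(1-z_t)\mathbf 1_{S_{tj}}\big].$$

Sum (7) over $j$, use $Q_tf_{t-1}\ge Q^*f_{t-1}-\zeta$, and allow another $\zeta$ for the rounding in step 4. This gives (3). The cap at one is harmless because the right side of (3) is at most one. ∎

### B.2 Delays do not accumulate

Inequality (3) can be read as a rule for a counter that either stays at round $t$ or drops to round $t-1$. The next lemma shows that this counter moves slowly, even when $\gamma$ is tiny.

**Lemma 3.** *Let $(\mathcal F_i)$ be a filtration. For $i\ge1$ and $t\in\mathbb Z$, let $\gamma_i(t)\in\{\gamma,1\}$ and $z_i(t)\in[0,1]$ be $\mathcal F_i$-measurable. Assume that, for each $i$, we have $\gamma_i(t)=\gamma$ for at most $F$ values of $t$, and $\mathbb E[z_i(t)\mid\mathcal F_{i-1}]\le5\theta$ for all $t$.*

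*A counter starts at an integer $\tau_0=L$ with $\kappa:=\log(L/2)\ge6$. At step $i$, a counter at $t$ stays there with probability $\sigma_i(t)=\gamma_i(t)(1-z_i(t))$, and otherwise moves to $t-1$. It uses fresh coins that are independent of the filtration. Then*

$$\Pr(\tau_N\le0)\le\frac2L+\frac4\kappa+\frac{2N}L\Big(10\theta+\frac{F\log(1/\gamma)}\kappa\Big).\tag{8}$$

*Proof.* Let $G_i(t)=\Pr(\tau_i\le t\mid\mathcal F_i)$. This function is nondecreasing and equals one for $t\ge L$. Independence of the coins gives

$$G_i(t)=\sigma_i(t+1)\,G_{i-1}(t)+\big(1-\sigma_i(t+1)\big)G_{i-1}(t+1).\tag{9}$$

**The potential:** For such a function $G$ and a real number $y$, put $x_t=y+t-LG(t)$. Define

$$\Psi(G)=\min_y\Big\{y-\frac1\kappa\sum_{t=0}^{2L}\log\frac{x_t}L\Big\},$$

where $y$ ranges over the values that make $x_0,\dots,x_{2L}$ positive. The objective tends to infinity at both ends of this range. Hence a minimizer exists, and it satisfies $\sum_t1/x_t=\kappa$.

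Monotonicity of $G$ gives $x_{t+j}\le x_t+j$. At the minimizer, we thus have, for $0\le t\le L$,

$$\kappa\ge\sum_{j=0}^L\frac1{x_t+j}\ge\log\frac L{x_t},\qquad\text{so}\qquad x_t\ge2.$$

**One step:** Take the minimizer $y$ for $G_{i-1}$. Let $x_t$ and $x'_t$ correspond to $G_{i-1}$ and $G_i$ at this same $y$. For $t\ge L$, we have $x'_t=x_t$. For $0\le t<L$, abbreviate $\sigma=\sigma_i(t+1)$ and $z=z_i(t+1)$. By (9),

$$x'_t=\sigma x_t+(1-\sigma)(x_{t+1}-1)\ge\gamma_i(t+1)\big[(1-z)x_t+z(x_{t+1}-1)\big].$$

Concavity of the logarithm gives

$$\log\frac{x_t}{x'_t}\le\log\frac1{\gamma_i(t+1)}+z\log\frac{x_t}{x_{t+1}-1}.$$

The logarithms multiplying $z$ are nonnegative and $\mathcal F_{i-1}$-measurable. Since $x_0\le y=x_L$ and $x_t\ge2$, their sum over $0\le t<L$ is

$$\log\frac{x_0}{x_L}+\sum_{t=1}^L\log\frac{x_t}{x_t-1}\le\sum_{t=1}^L\frac2{x_t}\le2\kappa.$$

It follows that

$$\mathbb E[\Psi(G_i)\mid\mathcal F_{i-1}]\le\Psi(G_{i-1})+10\theta+\frac{F\log(1/\gamma)}\kappa.\tag{10}$$

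**Endpoints:** Taking $y=1$ and using $L!\ge(L/e)^L$ gives $\Psi(G_0)\le1+2L/\kappa$.

For any $G$, a feasible $y$ satisfies $y>LG(0)\ge0$ and $x_t\le y+L$. Hence the objective is at least

$$y-\frac{(2L+1)y}{\kappa L}\ge\frac y2,$$

and so $\Psi(G)\ge LG(0)/2$. Summing (10) over $i\le N$ gives (8). ∎

### B.3 Failures cannot be exploited

There are too many nodes for a union bound over failures. We show instead that admissible laws cannot steer towards failed nodes. This is the only place where the spread condition is used.

**Lemma 4.** *In a $c$-spread tree of depth $j$, let the leaf values $\xi_e$ be independent bits with means at most $\delta$. Then $\mathbb EV\le\delta+jK\delta^{c/2}$.*

*Proof.* Fix a node $h$, and let $Q^\xi$ be an admissible law attaining $V(h)$. Let $P$ be the law of paths from $h$ whose conditionals are the pmfs in Definition 3. Then $Q^\xi(e)\le P(e)^c$ for every leaf $e$ below $h$.

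Let $V^{(e)}(h)$ be the value with $\xi_e$ replaced by zero. It does not depend on $\xi_e$, and $0\le V(h)-V^{(e)}(h)\le Q^\xi(e)\xi_e$. The Efron–Stein inequality [18, Theorem 3.1] bounds the variance by $\sum_e\mathbb E(V(h)-V^{(e)}(h))^2$. Therefore

$$\operatorname{Var}V(h)\le\mathbb E\sum_eQ^\xi(e)^2\xi_e\le\mathbb E\max_e\xi_eP(e)^c\le\mathbb E\Big(\sum_e\xi_eP(e)\Big)^c\le\delta^c,$$

where the last step is Jensen's inequality. By (1),

$$V(h)\le\max_m\mathbb EV(hm)+\sum_m|V(hm)-\mathbb EV(hm)|.$$

Thus the largest expected value grows by at most $K\delta^{c/2}$ per level. ∎

### B.4 Completing the proof

**Number of calls:** Let $d=K^B$. Let $\operatorname{cost}(i,t)$ be the largest number of calls used to compute rounds up to $t$ at a node with $i$ blocks below it. Then $\operatorname{cost}(i,0)=0$ and $\operatorname{cost}(0,t)\le1$. Reading the polytopes of one block takes fewer than $d$ calls, so

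$$\operatorname{cost}(i,t)\le d+d\operatorname{cost}(i-1,t-1)+n_0\operatorname{cost}(i-1,t).$$

Induction gives $\operatorname{cost}(i,t)\le d^t(n_0+2)^i$. Hence

$$\log\operatorname{cost}(k,T)\le TB\log K+k\log(n_0+2)=\ell C+O(\ell B^{-1/5}).$$

**Overestimation:** Let $Z(h)$ be the largest probability, over admissible laws, that a path from $h$ meets a failed block node, counting $h$ itself. Backward induction with Lemma 2(a) gives $\hat V_T(h)\le V(h)+Z(h)$.

Given the samples at deeper levels, the failures at one block level are independent and have probability at most $\delta$. Apply Lemma 4 to the tree truncated at each block level, with the failure indicators as leaf values. Summing over levels gives

$$\mathbb EZ(\emptyset)=O(\ell^2\delta^{c/2}).$$

**Underestimation:** Fix all samples. At each non-leaf block node, choose $Q^*_h\in\mathcal Q_h$ with $V(h)=\sum_\omega Q_h^*(\omega)V(h\omega)$. Let $\sigma(h,\omega,t)=\gamma_t(1-z_t(\omega))$ be given by Lemma 2(b) for $Q_h^*$. At failed nodes and for $t\notin\{1,\dots,T\}$, take $\gamma_t=1$ and $z_t=0$.

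Write $\Delta_t=V-\hat V_t\le1$. At a node that has not failed, (3) gives, for $1\le t\le T$,

$$\Delta_t(h)\le\sum_\omega Q^*_h(\omega)\big[\sigma\,\Delta_t(h\omega)+(1-\sigma)\Delta_{t-1}(h\omega)\big]+2\zeta.$$

At leaves, $\Delta_t\le\zeta$ for $t\ge1$.

Draw a path using the laws $Q^*_h$. Along it, run the counter with these staying probabilities, starting from $\tau_0=T$. Iterate the last display until the path reaches a leaf or a failed node, or the counter reaches zero. This gives

$$V-\hat V\le\Pr(\tau_k=0)+Z(\emptyset)+(2k+1)\zeta.\tag{11}$$

The hypotheses of Lemma 3 hold for the filtration generated by the path. Split the $k$ steps into at most $N=\lceil\sqrt k\rceil$ epochs of at most $N$ steps each, and set $L=\lceil NB^{-1/4}\rceil$. Then $\kappa\sim B^4/2$, so

$$10\theta+\frac{F\log(1/\gamma)}\kappa=O(B^{-1/2}).$$

Condition on the path and the coins before an epoch, and translate the counter so that it starts at $L$. By (8), it drops by $L$ or more during the epoch with probability $O(B^{-1/4})$. Its conditional expected drop is therefore $O(NB^{-1/4})$.

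These conditional expectations sum to $O(kB^{-1/4})\le T/2$, and each drop lies in $[0,N]$. Azuma's inequality gives

$$\Pr(\tau_k=0)\le\exp\Big(-\frac{T^2}{8N^3}\Big)\le e^{-\ell^{1/3}}.$$

Combining this with (11) and the bound on overestimation,

$$\mathbb E|\hat V-V|\le e^{-\ell^{1/3}}+(2k+1)2^{-B^5}+O\big(\ell^2e^{-cB^7/2}\big).$$

Since $B^4\ge\log\ell$ and $B\to\infty$, this is $O(\ell^{-a})$ for every fixed $a$. ∎

## Appendix C: Proof of Theorem 3

We write $P(h)$ for the observational probability of a history $h$.

**The inequality $\mathsf H>\log K$:** Let $u$ be uniform, and choose a pmf $q\ne u$ with $\alpha u<q<\beta u$. For small $s>0$, the pmf $p=u-s(q-u)$ satisfies $q\in\mathcal U(p)$ and $\sum_mq(m)p(m)<1/K$. Jensen's inequality gives $\sum_mq(m)\log(1/p(m))>\log K$.

### C.1 Lower bound

Fix $\varepsilon\in(0,1)$ and an integer $J\ge2\mathsf H/\eta$.

**Matching moments:** Let $\nu_0$ be uniform on distinct points $t_0,\dots,t_J\in[0,\varepsilon]$. Let $I_0,\dots,I_J$ be their Lagrange basis polynomials. For small $\rho>0$,

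$$\nu_1=\nu_0+\rho\Big(\delta_1-\sum_jI_j(1)\,\delta_{t_j}\Big)$$

is a probability measure, where $\delta_t$ denotes a point mass. It has the same moments as $\nu_0$ up to order $J$, and it has mass $\rho$ at one.

**Reachable cells:** Choose $N$ with $(1-\rho)^N\le\varepsilon$, and choose distinct $q_1,\dots,q_N\in\mathcal U(u)$. By the law of large numbers, there are an integer $b$ and a partition $E_1,\dots,E_N$ of $[K]^b$ with $q_j^{\otimes b}(E_j)\ge1-\varepsilon$ for all $j$. None of these choices depends on $\ell$.

**Two priors:** Choose $p$ and $q\in\mathcal U(p)$ with $\sum_mq(m)\log(1/p(m))>\mathsf H-\eta/2$. Let the mediators be independent. The first $\ell-b$ have law $p$, and the last $b$ have law $u$. Put

$$S=\{h\in[K]^{\ell-b}:P(h)\le e^{-\ell(\mathsf H-\eta/2)}\}.$$

The law of large numbers gives $q^{\otimes(\ell-b)}(S)\to1$.

Under prior $i\in\{0,1\}$, draw $\mu_{hj}\sim\nu_i$ independently for $h\in S$ and $j\le N$. Set $\mu(hg)=\mu_{hj}$ for $h\in S$ and $g\in E_j$, and set $\mu=0$ elsewhere.

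**The values are separated:** Under prior 0, we always have $V\le\beta\varepsilon$. Under prior 1, each $h\in S$ has some $\mu_{hj}=1$ with probability at least $1-\varepsilon$. In that case, following $q_j$ shows that $V(h)\ge1-\varepsilon$. Following $q$ in the first $\ell-b$ steps then gives $\mathbb E_1V\ge(1-\varepsilon)^2-o(1)$.

**The data are indistinguishable:** The mediators have the same law under both priors. The probability that some $h\in S$ occurs more than $J$ times in the sample is at most

$$\sum_{h\in S}(nP(h))^{J+1}\le ne^{-J\eta\ell/2}\to0.$$

Outside this event, the conditional likelihood of the outcomes is a polynomial of degree at most $J$ in each $\mu_{hj}$. Its expectation is thus the same under both priors. Hence the two marginal laws of the data have total variation distance $o(1)$.

We may assume $\hat V\in[0,1]$. Then

$$\mathbb E_0|\hat V-V|+\mathbb E_1|\hat V-V|\ge\mathbb E_1V-\mathbb E_0V-o(1)\ge(1-\varepsilon)^2-\beta\varepsilon-o(1).$$

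Letting $\varepsilon\downarrow0$ shows that the minimax risk is at least $\frac12-o(1)$. The constant estimator $\frac12$ has risk at most $\frac12$.

### C.2 Upper bound

Call a history *heavy* if $P(h)\ge e^{-\ell(\mathsf H+\eta/2)}$. Prefixes of heavy histories are heavy.

Under any admissible $Q$, the variable $\log(1/P(M_1,\dots,M_\ell))$ is a sum of $\ell$ terms with conditional means at most $\mathsf H$. Their conditional second moments are at most $\beta\sum_mp_h(m)\log^2p_h(m)\le\beta K$. Chebyshev's inequality gives

$$Q(\text{the leaf is not heavy})\le\frac{4\beta K}{\eta^2\ell}.\tag{12}$$

Each heavy history has expected count at least $e^{\eta\ell/2}$, and there are at most $2K^\ell$ histories. Apply a Chernoff bound to the counts, Hoeffding's inequality given the counts, and a union bound. With probability $1-o(1)$, uniformly in $\mathbb P$, the empirical law of the next variable at every heavy history is within $\ell^{-2}$ of the true law in total variation. At leaves, the next variable is $Y$. Estimates at unseen histories may be arbitrary.

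The function $\psi$ is $\beta$-Lipschitz. On this event, (2) therefore gives, at every heavy non-leaf history,

$$|\hat V(h)-V(h)|\le\beta\ell^{-2}+\max_{q\in\mathcal U(p_h)}\sum_mq(m)\,|\hat V(hm)-V(hm)|.$$

The error is at most $\beta\ell^{-2}$ at heavy leaves and at most one at all other histories. Iterating and using (12), we obtain

$$|\hat V-V|\le\frac{\beta(\ell+1)}{\ell^2}+\frac{4\beta K}{\eta^2\ell}.$$

Outside the event, the error is at most one. Hence $\sup_{\mathbb P}\mathbb E|\hat V-V|\to0$. ∎
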